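\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\C}{{\mathbb C}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\Hole}{\operatorname{Hole}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Poly}{\mathcal{P}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\begin{document}
\thispagestyle{empty}

\noindent{\large\bf The second term of the hole probability for Gaussian random SU($m+1$) polynomials.}

\bigskip\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
{\bf Abstract}\par
For fixed $m\geq1$ and $r>0$, we prove that a Gaussian random SU($m+1$) polynomial of degree $N$ has no zeros in the ball of radius $r$ with probability
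$\exp(-IN^{m+1}+JN^m\log N+O(N^m))$, where $I$ and $J$ are explicit positive constants. We obtain such an expansion for every fixed product of Hermitian ellipsoids, including polydiscs. These results come from an estimate valid in every degree: for any bounded balanced open set in $\C^m$, the hole probability is the reciprocal of a maximal determinant, up to a factor $e^{C_mN^m}$.

\section{Introduction and notation}

If $F$ is a random holomorphic function and $U\subset\C^m$ is open, we write $\Hole(F,U)$ for the event that $F$ has no zeros in $U$. Sodin and Tsirelson \cite{ST} found the order of decay of its probability for the flat Gaussian entire function and large disks, and Zrebiec \cite{Zr1} extended this to $\C^m$. In \cite{Zr2} Zrebiec considered the Gaussian random SU($m+1$) polynomials
$$\psi_N(z)=\sum_{|j|\leq N}\alpha_j\sqrt{\binom Nj}\,z^j,\qquad \binom Nj=\frac{N!}{(N-|j|)!\,j_1!\cdots j_m!},$$
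where the $\alpha_j$ are independent standard complex Gaussian variables. For the ball $B_r=\{|z|<r\}$ and large $N$, that paper shows that
\begin{equation}\label{old}
e^{-c_2N^{m+1}}\leq\Prob(\Hole(\psi_N,B_r))\leq e^{-c_1N^{m+1}},
\end{equation}
with $c_1,c_2>0$ depending on $m$ and $r$. Shiffman, Zelditch and Zrebiec \cite{SZZ} proved estimates of this kind for positive line bundles, and asked whether there is an exact rate.

Much more is known in one variable. Nishry found the leading constant for the flat function \cite{N1}, and then the leading term for general Gaussian entire Taylor series outside an exceptional set of radii \cite{N2}. Ghosh and Nishry \cite{GN} described the zeros of the flat function on the hole event. For holes with smooth boundary on a compact Riemann surface, Wu and Xie \cite{WX} obtained the leading term with an error $O(N\log N)$. In several variables the closest work is that of Zhu \cite{Zhu}, who computed the logarithm of the hole probability of $\psi_N$ up to $o(N^{m+1})$ for polydiscs of radius $r\geq1$. For $r<1$ the upper and lower bounds of \cite{Zhu} agree when $m=1$.

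We determine the next term, which has order $N^m\log N$, in every dimension. As far as we know, no term beyond the first has been found before for $m\geq2$. Throughout, $d_k=\binom{k+m-1}{m-1}$ is the dimension of the space of homogeneous polynomials of degree $k$, and $C_m$ is a positive constant which depends only on $m$ and may change from line to line. Our first result sharpens \eqref{old}.

\begin{theorem}\label{ball}
For all $m\geq1$, $N\geq1$ and $r>0$,
\begin{multline}\label{ballsum}
\left|\log\Prob(\Hole(\psi_N,B_r))+\sum_{k=1}^Nd_k\log\left(1+\binom Nk\frac{r^{2k}}{d_k}\right)\right|\\
\leq C_m\left(1+\frac{Nr^2}{1+r^2}\right)^m.
\end{multline}
Let $h_r(t)=t\log r^2-t\log t-(1-t)\log(1-t)$, and let $a$ be the largest $t\in[0,1]$ with $h_r(t)\geq0$. For fixed $m$ and $r$, as $N\to\infty$,
\begin{multline}\label{ballexp}
\log\Prob(\Hole(\psi_N,B_r))=-\frac{N^{m+1}}{(m-1)!}\int_0^at^{m-1}h_r(t)\,dt\\
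+\Big(m-\frac12\Big)\frac{a^m}{m!}\,N^m\log N+O(N^m).
\end{multline}
\end{theorem}

When $r\geq1$ we have $a=1$, and the right side of \eqref{ballexp} is
$$-\frac{2m\log r+1+\frac12+\cdots+\frac1m}{(m+1)!}\,N^{m+1}+\frac{2m-1}{2\cdot m!}\,N^m\log N+O(N^m).$$

The factor $m-\frac12$ depends on the shape of the hole. Split $\{1,\dots,m\}$ into nonempty sets $J_1,\dots,J_s$, fix $r_1,\dots,r_m>0$, and consider the product of ellipsoids
\begin{equation}\label{ell}
U=\Big\{z\in\C^m:\ \sum_{i\in J_l}|z_i|^2/r_i^2<1\ \text{ for }l=1,\dots,s\Big\}.
\end{equation}
On the simplex $\Delta=\{x\in\R^m:x_i\geq0,\ \sum x_i\leq1\}$ put
$$y_0=1-\sum_{i=1}^mx_i,\qquad y_l=\sum_{i\in J_l}x_i,\qquad \Lambda(x)=\sum_{i=1}^mx_i\log r_i^2-\sum_{l=0}^sy_l\log y_l,$$
and let $\Delta_+=\{x\in\Delta:\Lambda(x)>0\}$.

\begin{theorem}\label{product}
For a fixed set $U$ of the form \eqref{ell}, as $N\to\infty$,
\begin{multline*}
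\log\Prob(\Hole(\psi_N,U))=-N^{m+1}\int_{\Delta_+}\Lambda\,dx\\
+\Big(m-\frac s2\Big)\vol(\Delta_+)\,N^m\log N+O(N^m).
\end{multline*}
\end{theorem}

For a polydisc the factor is $m/2$, and the first term shows that the lower bound of \cite[Theorem 0.2]{Zhu} gives the true rate for every radius. The case $s=1$ covers balls with arbitrary centers. Indeed, such a ball is the negative set in $\C P^m$ of a Hermitian form of signature $(m,1)$. This form can be diagonalized by an element of SU($m+1$), which preserves the law of the zero set.

Both theorems are deduced from a general estimate. Consider a Gaussian series
\begin{equation}\label{series}
F=\sum_{k\geq0}F_k,\qquad F_0=\xi_0,\qquad F_k=\sum_{i=1}^{d_k}\xi_{k,i}\,p_{k,i}\quad(k\geq1).
\end{equation}
Here $\xi_0$ and the $\xi_{k,i}$ are independent standard complex Gaussian variables, and each $p_{k,i}$ is a homogeneous polynomial of degree $k$ on $\C^m$, or zero. A nonempty set $U$ is \emph{balanced} if $\lambda U\subset U$ for all complex $\lambda$ with $|\lambda|\leq1$. For a probability measure $\mu$ on $\overline U$, let $T_k(\mu)$ be the Gram matrix of $p_{k,1},\dots,p_{k,d_k}$ in $L^2(\mu)$. Define
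\begin{equation}\label{Xi}
\Xi(F,U)=\sup_\mu\ \sum_{k\geq1}\log\det\big(I+T_k(\mu)\big).
\end{equation}
This is a version in several variables of the function $S(r)=2\sum\log^+(a_kr^k)$ of \cite{N2}.

\begin{theorem}\label{general}
Let $F$ be as in \eqref{series}, and let $U\subset\C^m$ be bounded, open and balanced. Let $K\geq1$ be an integer such that
\begin{equation}\label{hyp}
\E|F_k(z)|^2\leq100^{-k}\qquad\text{for all }z\in U\text{ and }k>K.
\end{equation}
Then
$$\big|\log\Prob(\Hole(F,U))+\Xi(F,U)\big|\leq C_mK^m.$$
For no $m$ can the right side be replaced by $o(K^m)$ uniformly over such $F$ and $U$.
\end{theorem}

For $F=\psi_N$ one may take $K=N$, whatever the set $U$. We record two further consequences. The first sharpens the hole estimate of \cite{Zr1}.

\begin{corollary}\label{flat}
Let $F(z)=\sum_j\alpha_jz^j/\sqrt{j!}$ on $\C^m$. As $R\to\infty$,
\begin{multline*}
\log\Prob(\Hole(F,B_R))=-\frac{e^{m+1}}{(m-1)!\,(m+1)^2}R^{2m+2}\\
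+\frac{(2m-1)e^m}{m!}R^{2m}\log R+O(R^{2m}).
\end{multline*}
\end{corollary}

The second gives the size of the polynomial at the center of a hole.

\begin{corollary}\label{center}
For all $m\geq1$ and $r>0$ there is $b>1$ such that, for all large $N$,
$$\Prob\big(N^m/b\leq|\psi_N(0)|^2\leq bN^m\ \big|\ \Hole(\psi_N,B_r)\big)\geq1-e^{-N^m}.$$
\end{corollary}

As in \cite{ST,Zr2,N1,Zhu}, our lower bound comes from the event that the constant term dominates. Estimating this event by the triangle inequality loses a power of $N$ for each coefficient, and the total loss is as large as the term we seek. We use instead a small ball estimate which depends only on the degree (Lemma \ref{key1}). For the upper bound we pass to the radial logarithmic derivative of $F$. It is a triangular function of the coefficients, and on the hole event its real part is bounded above. The same small ball estimate then confines it, by convex duality, to $e^{C_mK^m}$ unit balls of $L^2(\mu)$ (Lemma \ref{key2}).

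We do not determine the coefficient of $N^m$ in \eqref{ballexp}, or prove that it exists. The upper bound needs the hole to be balanced, and it does not address the other deviations of the counting function studied in \cite{Zr2}.

\section{Circular invariance}\label{inv}

In Sections \ref{inv}--\ref{second}, $F$, $U$ and $K$ are as in Theorem \ref{general}. Let $\Poly$ be the space of polynomials of degree at most $K$ which vanish at $0$. Its dimension is $D=d_1+\cdots+d_K\leq C_mK^m$. We write $\langle\cdot,\cdot\rangle_\mu$ and $\|\cdot\|_\mu$ for the inner product and norm of $L^2(\mu)$.

By \eqref{hyp}, for every probability measure $\mu$ on $\overline U$,
\begin{equation}\label{dettail}
0\leq\log\det(I+T_k(\mu))\leq\tr T_k(\mu)\leq100^{-k}\qquad(k>K).
\end{equation}
So the sum in \eqref{Xi} is weakly continuous in $\mu$, and the supremum is attained. Call $\mu$ \emph{circular} if it is invariant under the rotations $z\mapsto e^{i\theta}z$. Averaging $\mu$ over these rotations does not change $T_k(\mu)$, so the supremum is attained at a circular measure. For a circular measure, homogeneous polynomials of different degrees are orthogonal.

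The terms of degree greater than $K$ are controlled by
$$\tau=\sum_{k>K}4^k\sup_U|F_k|.$$
Write $\xi_k=(\xi_{k,i})_i\in\C^{d_k}$. By \eqref{hyp} and the Cauchy--Schwarz inequality, $\tau\leq\sum_{k\geq1}(2/5)^k|\xi_k|$. Since $\sum_{k\geq1}(2/5)^k<1$, this gives $\tau^2\leq\sum_{k\geq1}(2/5)^k|\xi_k|^2$, and so
\begin{equation}\label{tau}
\E\, e^{\tau^2}\leq\prod_{k\geq1}\big(1-(2/5)^k\big)^{-d_k}\leq C_m.
\end{equation}
In particular the series \eqref{series} almost surely converges uniformly on $4U$.

We now evaluate $\Xi$ in the cases we need. Recall that the monomials are orthogonal for the uniform probability measure $\sigma$ on the unit sphere of $\C^m$, and that
\begin{equation}\label{sphere}
\int|z^j|^2d\sigma=\frac{j!}{k!\,d_k},\qquad k=|j|.
\end{equation}

\begin{lemma}\label{Xiball}
If $F_k=v_k\sum_{|j|=k}\alpha_j\sqrt{k!/j!}\,z^j$ with $v_k\geq0$, then
$$\Xi(F,B_r)=\sum_{k\geq1}d_k\log\big(1+v_k^2r^{2k}/d_k\big).$$
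The supremum is attained at the uniform measure on $\partial B_r$.
\end{lemma}

\begin{proof}
For every $\mu$ we have $\tr T_k(\mu)=v_k^2\int|z|^{2k}d\mu\leq v_k^2r^{2k}$. The inequality of arithmetic and geometric means gives $\det(I+T_k(\mu))\leq(1+v_k^2r^{2k}/d_k)^{d_k}$. By \eqref{sphere}, equality holds for the uniform measure.
\end{proof}

For $U$ as in \eqref{ell} and $|j|\leq N$, put $m_l=\#J_l$, $k_l=\sum_{i\in J_l}j_i$, $k_0=N-|j|$, and
\begin{equation}\label{lambda}
b_l=\binom{k_l+m_l-1}{m_l-1},\qquad\lambda_j=\frac{N!}{k_0!\,k_1!\cdots k_s!}\cdot\frac{r_1^{2j_1}\cdots r_m^{2j_m}}{b_1\cdots b_s}.
\end{equation}

\begin{lemma}\label{Xiprod}
For $U$ as in \eqref{ell},
$$0\leq\Xi(\psi_N,U)-\sum_{0<|j|\leq N}\log(1+\lambda_j)\leq\binom{N+m}m.$$
\end{lemma}

\begin{proof}
Take the product of the uniform measures on the unit spheres of the spaces $\C^{m_l}$, and let $\mu_0$ be its image under $z_i\mapsto r_iz_i$. By \eqref{sphere}, the matrices $T_k(\mu_0)$ are diagonal with entries $\lambda_j$. This gives the first inequality.

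Let $\mu$ be any probability measure on $\overline U$, and let $\lambda_j'$ be the diagonal entries of the $T_k(\mu)$. By Hadamard's inequality,
$$\sum_k\log\det(I+T_k(\mu))\leq\sum_j\log(1+\lambda_j')\leq\sum_j\log(1+\lambda_j)+\sum_j\frac{\lambda_j'}{\lambda_j}.$$
The last sum is the integral of $\sum_j|z^j|^2/\|z^j\|_{\mu_0}^2$ against $\mu$. By the multinomial theorem, the indices with given $k_1,\dots,k_s$ contribute
$$\prod_{l=1}^sb_l\Big(\sum_{i\in J_l}|z_i|^2/r_i^2\Big)^{k_l}\leq b_1\cdots b_s$$
to this integrand on $\overline U$. As $b_1\cdots b_s$ is the number of such indices, the integrand is at most $\binom{N+m}m$.
\end{proof}

\section{Small values of the maximum of a Gaussian random polynomial}

We will use three standard facts about Gaussian variables.

\begin{proposition}\label{gauss}
\begin{enumerate}
\item[(i)] If $\alpha$ is standard complex Gaussian and $t\geq0$, then $\Prob(|\alpha|>t)=e^{-t^2}$.
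\item[(ii)] Let $p_1,\dots,p_n$ be vectors in a complex Hilbert space, with Gram matrix $T$. Let $X=\sum\xi_ip_i$, with $\xi_i$ independent standard complex Gaussian. Then for every vector $c$ and every $t\geq0$,
$$\E\,e^{-t\|X+c\|^2}\leq\E\,e^{-t\|X\|^2}=\det(I+tT)^{-1}.$$
\item[(iii)] If $Y_1,Y_2,\dots$ are real, centered and jointly Gaussian, and $t_i>0$, then
$$\Prob(|Y_i|\leq t_i\text{ for all }i)\geq\prod_i\Prob(|Y_i|\leq t_i).$$
\end{enumerate}
\end{proposition}

Part (iii) is \v Sid\'ak's inequality \cite{Sid}. By the singular value decomposition, part (ii) reduces to the identity $\E\,e^{-t|\alpha+c|^2}=(1+t)^{-1}e^{-t|c|^2/(1+t)}$ for $c\in\C$.

The next lemma counts separated points by Lelong's inequality, a device used by Gromov \cite{Gr}. See \cite{ZK} for related bounds for real varieties.

\begin{lemma}\label{net}
Let $p:\C^m\to\C^n$ be a polynomial map of degree at most $K$, not identically zero. Let $X$ be the closure of $\{\lambda p(z):\lambda\in\C,\ z\in\C^m\}$, and let $S=\{x\in X:|x|=1\}$. For $0<\varepsilon\leq1$, the set $S$ contains an $\varepsilon$-net with at most $K^m(3/\varepsilon)^{2m+2}$ points.
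\end{lemma}

\begin{proof}
The set $X$ is the cone over an irreducible projective variety $X'$ of some dimension $\nu\leq m$. We claim that $\deg X'\leq K^\nu$. This is clear if $\nu=0$. Otherwise, the restriction of $z\mapsto[p(z)]\in X'$ to a generic affine subspace of dimension $\nu$ is dominant and generically finite. A generic linear space of codimension $\nu$ meets $X'$ in $\deg X'$ distinct points, each with a finite nonempty fiber under this restriction. The points of these fibers are isolated solutions of $\nu$ equations of degree at most $K$ in $\nu$ variables. B\'ezout's theorem proves the claim.

Let $\omega$ be the volume of the unit ball of $\C^{\nu+1}$. We use two classical facts about the $(2\nu+2)$-dimensional volume of $X$; see \cite{Ch}. First, by Lelong's inequality, $\vol(X\cap B(x,\rho))\geq\omega\rho^{2\nu+2}$ for all $x\in X$ and $\rho>0$. Second, since $X$ is a cone, $\vol(X\cap B(0,\rho))=(\deg X')\,\omega\rho^{2\nu+2}$.

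Suppose that $M$ points of $S$ have mutual distances greater than $\varepsilon$. The balls of radius $\varepsilon/2$ about them are disjoint and lie in $B(0,3/2)$. Hence $M\leq K^\nu(3/\varepsilon)^{2\nu+2}$. A maximal family of such points is the required net.
\end{proof}

Our first key lemma follows by chaining with \v Sid\'ak's inequality. This is the argument of Talagrand's small ball estimate; see \cite[Chapter 7]{Le}. It is essential for us that the constant does not depend on the polynomials $p_i$.

\begin{lemma}\label{key1}
Let $G=\sum_{i=1}^n\xi_ip_i$, where the $\xi_i$ are independent standard complex Gaussian variables and the $p_i$ are polynomials on $\C^m$ of degree at most $K$. Let $V(z)=\E|G(z)|^2$. Then
$$\Prob\big(|G(z)|\leq5\sqrt{V(z)}\ \text{ for all }z\in\C^m\big)\geq e^{-C_mK^m}.$$
\end{lemma}

\begin{proof}
We may assume that $p=(p_1,\dots,p_n)$ is not identically zero. Let $S$ be as in Lemma \ref{net}, and put $Y_x=\re\sum\xi_ix_i$ for $x\in S$. The set $S$ contains $e^{i\theta}p(z)/|p(z)|$ whenever $p(z)\neq0$, and $|p(z)|^2=V(z)$. So it suffices to bound from below the probability that $|Y_x|\leq5$ on $S$.

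For $l\geq0$ let $S_l\subset S$ be a $4^{-l}$-net with at most $K^m(3\cdot4^l)^{2m+2}$ points. For $l\geq1$ and $x\in S_l$, choose $\pi_l(x)\in S_{l-1}$ with $|x-\pi_l(x)|\leq4^{1-l}$. Consider the conditions
$$|Y_x|\leq1\quad(x\in S_0),\qquad|Y_x-Y_{\pi_l(x)}|\leq4\cdot2^{-l}\quad(x\in S_l,\ l\geq1).$$
Together they imply $|Y_x|\leq5$ on $\bigcup S_l$, and hence on $S$ by continuity. By Proposition \ref{gauss}(i), a condition of level $l$ fails with probability at most $\exp(-4^l)$. We have $1-u\geq e^{-2u}$ for $0\leq u\leq1/e$. By Proposition \ref{gauss}(iii), all the conditions therefore hold with probability at least
$$\exp\Big(-2K^m\sum_{l\geq0}(3\cdot4^l)^{2m+2}e^{-4^l}\Big).\qedhere$$
\end{proof}

As a first application we obtain the lower bound for the hole probability. The variation of $\mu$ in the proof is the one used by Kiefer and Wolfowitz \cite{KW} for optimal designs.

\begin{lemma}\label{lower}
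We have
$$\Prob\Big(\sup_U|F-F_0|<|F_0|\Big)\geq\exp\big(-\Xi(F,U)-C_mK^m\big).$$
\end{lemma}

\begin{proof}
For a probability measure $\mu$ on $\overline U$, let $Z_\mu=\sum_{k=1}^K\|F_k\|_\mu^2$. By Proposition \ref{gauss}(ii),
$$\Xi_K(\mu):=-\log\E\,e^{-Z_\mu}=\sum_{k=1}^K\log\det(I+T_k(\mu))\leq\Xi(F,U).$$
Fix a measure $\mu$ which maximizes $\Xi_K$. Let $\Prob'$ be the probability measure with density $e^{\Xi_K(\mu)-Z_\mu}$ with respect to $\Prob$, and let $\E'$ be its expectation. Since $Z_\mu\geq0$, every event $A$ satisfies
\begin{equation}\label{tilt}
\Prob(A)\geq e^{-\Xi(F,U)}\Prob'(A).
\end{equation}

Under $\Prob'$, the vectors $\xi_1,\dots,\xi_K$ are still independent, centered, circularly symmetric Gaussian vectors. So $G=F_1+\cdots+F_K$ is a Gaussian polynomial of the kind in Lemma \ref{key1}, with variance $V(z)=\sum_{k=1}^K\E'|F_k(z)|^2$.

Let $z\in\overline U$. The right derivative of $t\mapsto\Xi_K((1-t)\mu+t\delta_z)$ at $t=0$ equals $V(z)-\E'Z_\mu$. By the choice of $\mu$ it is not positive. Thus
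$$V(z)\leq\E'Z_\mu=\sum_{k=1}^K\tr\big(T_k(\mu)(I+T_k(\mu))^{-1}\big)\leq D.$$
Lemma \ref{key1} and \eqref{tilt} now give
$$\Prob\Big(\sup_U|G|\leq5\sqrt D\Big)\geq\exp\big(-\Xi(F,U)-C_mK^m\big).$$
By \eqref{tau} there is a number $t_m$, depending only on $m$, with $\Prob(\tau\leq t_m)\geq\frac12$. The event $|F_0|>5\sqrt D+t_m$ has probability at least $e^{-C_mK^m}$. These three events are independent, and together they imply $\sup_U|F-F_0|<|F_0|$.
\end{proof}

\section{The logarithmic derivative and the second key lemma}\label{second}

This section proves the upper bound, in the form of Lemma \ref{upper}. We start from the inequality
\begin{equation}\label{half}
\re\frac1{1-a}\leq\frac12\qquad(|a|\geq1,\ a\neq1).
\end{equation}
It gives the classical fact that a polynomial $f$ of degree at most $K$ with no zeros in the unit disk satisfies $\re(\lambda f'(\lambda)/f(\lambda))\leq K/2$ there. We need a version which allows for a tail.

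\begin{lemma}\label{onevar}
Let $f$ be holomorphic for $|\lambda|<4$ and continuous for $|\lambda|\leq4$. Suppose that $|f-p|\leq\tau$ on this disk, for some polynomial $p$ of degree at most $K$. If $f$ has no zeros with $|\lambda|\leq1$, then
$$\re\frac{\lambda f'(\lambda)}{f(\lambda)}\leq36\Big(K+\frac\tau{|f(0)|}\Big)\qquad\text{for }|\lambda|=1.$$
\end{lemma}

\begin{proof}
After a rotation it suffices to consider $\lambda=1$. Let $M(\rho)=\max_{|\lambda|=\rho}|f|$. A polynomial of degree at most $K$ has maximum modulus on $|\lambda|=4$ at most $4^K$ times that on $|\lambda|=1$. Hence $M(4)\leq4^K(M(1)+\tau)+\tau$. Since $M(1)\geq|f(0)|$,
$$A:=\log\frac{M(4)}{M(1)}\leq2\Big(K+\frac\tau{|f(0)|}\Big).$$

Let $a_1,\dots,a_n$ be the zeros of $f$ with $|a_i|\leq2$, listed with multiplicity, and write
$$f(\lambda)=q(\lambda)\prod_{i=1}^n\frac{4(\lambda-a_i)}{16-\overline{a_i}\lambda}.$$
Each factor of the product has modulus $1$ for $|\lambda|=4$, and modulus at most $2/3$ for $|\lambda|\leq1$. So $v=\log(M(4)/|q|)$ is nonnegative and harmonic for $|\lambda|<2$. At a point $\lambda_0$ of the unit circle with $|f(\lambda_0)|=M(1)$, we get
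$$n\log(3/2)+v(\lambda_0)\leq A.$$
Harnack's inequality gives $v(1)\leq3v(0)\leq9v(\lambda_0)$. The gradient estimate for nonnegative harmonic functions in the disk $|\lambda-1|<1$ then gives
$$|q'(1)/q(1)|=|\nabla v(1)|\leq2v(1)\leq18v(\lambda_0).$$
By \eqref{half}, each factor of the product contributes at most $\frac12+\frac17<1$ to $\re(f'(1)/f(1))$. Therefore $\re(f'(1)/f(1))\leq n+18v(\lambda_0)\leq18A$.
\end{proof}

For $g\in\Poly$ put $g^*(z)=\max_\theta|g(e^{i\theta}z)|$. For a circular probability measure $\mu$ on $\overline U$, define
$$\mathcal W_\mu=\Big\{w\in\Poly:\ |\langle w,g\rangle_\mu|\leq2\int g^*d\mu\ \text{ for all }g\in\Poly\Big\}.$$
On the hole event a truncated and normalized logarithmic derivative of $F$ will lie in this set. Our second key lemma shows that the set is small. The passage by duality from uniform bounds to volume and entropy bounds is familiar from the work of Kashin and Temlyakov on trigonometric polynomials; see \cite{Te}.

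\begin{lemma}\label{key2}
There is a set of at most $e^{C_mK^m}$ polynomials $c\in\Poly$ such that every $w\in\mathcal W_\mu$ satisfies $\|w-c\|_\mu\leq1$ for one of them.
\end{lemma}

\begin{proof}
Let $H$ be the image of $\Poly$ in $L^2(\mu)$, and let $n\leq D$ be its dimension. We may assume that $n\geq1$. A polynomial with $\|g\|_\mu=0$ vanishes on the support of $\mu$, which is invariant under rotations. So $\int g^*d\mu$ is a well defined norm on $H$, and
$$Q=\Big\{g\in H:\ \|g\|_\mu\leq1,\ \int g^*d\mu\leq1\Big\}$$
is a symmetric convex body in $H\cong\R^{2n}$.

Choose an orthonormal basis $e_1,\dots,e_n$ of $H$ made of homogeneous polynomials, and let $G=\sum\xi_ie_i$ be a standard Gaussian vector of $H$. Its variance $V=\sum|e_i|^2$ is invariant under rotations, and $\int V\,d\mu=n$. On the event of Lemma \ref{key1} we thus have $G^*\leq5\sqrt V$, and so $G\in5\sqrt n\,Q$. The density of $G$ is at most $\pi^{-n}$. Hence
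$$e^{-C_mK^m}\leq\pi^{-n}(25n)^n\vol(Q).$$
The unit ball of $H$ has volume $\omega=\pi^n/n!\leq(\pi e/n)^n$. Since $n\leq C_mK^m$, we conclude that $\vol(Q)\geq e^{-C_mK^m}\omega$.

Let $Q^\circ=\{w\in H:\re\langle w,g\rangle_\mu\leq1\text{ for all }g\in Q\}$ be the polar body. The Blaschke--Santal\'o inequality \cite{Sa} states that $\vol(Q)\vol(Q^\circ)\leq\omega^2$ for every symmetric convex body $Q$. Thus $\vol(Q^\circ)\leq e^{C_mK^m}\omega$.

The body $Q^\circ$ contains the unit ball of $H$, and $2Q^\circ$ contains the image of $\mathcal W_\mu$. If $M$ points of $\mathcal W_\mu$ have mutual distances greater than $1$, then the balls of radius $\frac12$ about them are disjoint subsets of $\frac52Q^\circ$. So $M\leq5^{2n}\vol(Q^\circ)/\omega\leq e^{C_mK^m}$. A maximal family of such points has the required property.
\end{proof}

We can now prove the upper bound. The parameter $y$ will be needed only for Corollary \ref{center}.

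\begin{lemma}\label{upper}
Let $\mu$ be a circular probability measure on $\overline U$, and let $y>0$. Let $\mathcal F$ be the $\sigma$-algebra generated by $F_0$ and the $F_k$ with $k>K$. Then, almost surely,
$$\Prob(\Hole(F,U)\mid\mathcal F)\leq\frac{\exp\big(C_mK^m+\frac y2(|F_0|^2+\tau^2)\big)}{\prod_{k=1}^K\det(I+yT_k(\mu))}.$$
\end{lemma}

\begin{proof}
We condition on $\mathcal F$ throughout, and assume that $F_0\neq0$ and $\tau<\infty$. Then $L=36(K+\tau/|F_0|)$ is a fixed number. Define homogeneous polynomials $\Phi_k$ of degree $k\geq1$ by the recursion
\begin{equation}\label{rec}
F_0\Phi_k=kF_k-\sum_{i=1}^{k-1}\Phi_iF_{k-i},
\end{equation}
and let $w=(\Phi_1+\cdots+\Phi_K)/L\in\Poly$. This definition makes sense whether or not there is a hole.

\medskip
\noindent Claim: on the event $\Hole(F,U)$ we have $w\in\mathcal W_\mu$.

To prove this, fix $z\in U$. As $U$ is balanced, $f(\lambda)=F(\lambda z)$ satisfies the hypotheses of Lemma \ref{onevar}. The function $\varphi(\lambda)=\lambda f'(\lambda)/f(\lambda)$ is holomorphic near the closed unit disk, and by \eqref{rec} its Taylor series is $\sum_{k\geq1}\Phi_k(z)\lambda^k$. So
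$$u(\theta)=1-L^{-1}\re\varphi(e^{i\theta})$$
is nonnegative and has mean $1$. For $g\in\Poly$, the function $\theta\mapsto g(e^{i\theta}z)$ contains only the frequencies $1,\dots,K$. At these frequencies $w(e^{i\theta}z)$ and $-2u(\theta)$ have the same Fourier coefficients. Therefore
$$\left|\int_0^{2\pi}w(e^{i\theta}z)\overline{g(e^{i\theta}z)}\,\frac{d\theta}{2\pi}\right|=2\left|\int_0^{2\pi}u(\theta)\overline{g(e^{i\theta}z)}\,\frac{d\theta}{2\pi}\right|\leq2g^*(z).$$
The first and last expressions are continuous in $z$, so the inequality between them holds on $\overline U$. Integrating it against the circular measure $\mu$ proves the claim.

\medskip
By the claim and Lemma \ref{key2}, it suffices to prove the stated bound for $\Prob(\|w-c\|_\mu\leq1\mid\mathcal F)$, where $c\in\Poly$ is fixed. Different degrees are orthogonal, so \eqref{rec} gives
$$\|w-c\|_\mu^2=\sum_{k=1}^K\frac{k^2}{L^2|F_0|^2}\,\|F_k+A_k\|_\mu^2,$$
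where the polynomial $A_k$ is determined by $c$, $L$ and $F_0,\dots,F_{k-1}$. Put
$$\varepsilon_k=\Big(\frac k{72K}\Big)^2,\qquad t=y\Big(\frac{L|F_0|}{72K}\Big)^2\leq\frac y2\big(|F_0|^2+\tau^2\big).$$
We use Markov's inequality, and then integrate out $F_K,F_{K-1},\dots,F_1$ in this order. At each step $A_k$ is fixed, so Proposition \ref{gauss}(ii) applies. We obtain
\begin{align*}
\Prob(\|w-c\|_\mu\leq1\mid\mathcal F)&\leq e^t\,\E\Big[\exp\Big(-\sum_{k=1}^Ky\varepsilon_k\|F_k+A_k\|_\mu^2\Big)\ \Big|\ \mathcal F\Big]\\
&\leq e^t\prod_{k=1}^K\det\big(I+y\varepsilon_kT_k(\mu)\big)^{-1}\\
&\leq e^t\prod_{k=1}^K\varepsilon_k^{-d_k}\det\big(I+yT_k(\mu)\big)^{-1}.
\end{align*}
Finally, $\sum_{k=1}^K\log(K/k)\leq K$, and so
$$\sum_{k=1}^Kd_k\log(1/\varepsilon_k)\leq2Kd_K\log(72e)\leq C_mK^m.\qedhere$$
\end{proof}

\section{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{general}]
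The event in Lemma \ref{lower} is contained in $\Hole(F,U)$, which gives the lower bound. For the upper bound, apply Lemma \ref{upper} with $y=1$ to a circular measure which attains the supremum in \eqref{Xi}. By \eqref{dettail}, the denominator is at least $e^{\Xi(F,U)-1}$. Now take expectations, using \eqref{tau}, the identity $\E\,e^{|F_0|^2/2}=2$, and the independence of $F_0$ and $\tau$.

It remains to show that the order $K^m$ is attained. For $n\geq1$ let $\ell=mn$, $K=12\ell$ and $M=n^m$. Let $U$ be the unit polydisc, and let
$$F=\xi_0+4z_1^{11\ell}G,\qquad G=\sum_{0\leq j_1,\dots,j_m<n}\alpha_jz^j,$$
with $\xi_0$ independent of $G$. The degree of $F$ is at most $K$, and Hadamard's inequality gives $\Xi(F,U)\leq M\log17$.

Suppose that $F$ has no zeros in $U$, and let $|z_1|=\cdots=|z_m|=1$. Then $f(\lambda)=F(\lambda z)$ has the form $\xi_0+\lambda^{11\ell}q(\lambda)$ with $\deg q\leq\ell$. By \eqref{half}, $|\lambda f'|\leq|Kf-\lambda f'|$ in the unit disk, and hence on its boundary. So for $|\lambda|=1$,
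$$|11\ell q+\lambda q'|\leq12\ell|\xi_0|+|\ell q-\lambda q'|.$$
Let $A$ be the maximum of $|q|$ on the unit circle. Bernstein's inequality gives $|q'|\leq\ell A$ there. At a point where $|q|=A$ we get $10A\leq12|\xi_0|+2A$. Thus $4|G(z)|\leq A\leq\frac32|\xi_0|$.

At the $M$ points whose coordinates are $n$-th roots of unity, the values of $G$ are independent complex Gaussian variables of variance $M$. Hence
$$e^{\Xi(F,U)}\Prob(\Hole(F,U))\leq17^M\,\E\Big(\frac{9|\xi_0|^2}{64M}\Big)^M=\Big(\frac{153}{64}\Big)^M\frac{M!}{M^M}.$$
Since $153/64<e$, the right side is at most $e^{-cK^m}$ for large $n$, with $c>0$ depending only on $m$.
\end{proof}

To pass to explicit expansions we need two elementary tools. The first is a form of Stirling's formula. Let $n\geq1$ and $0<y\leq300$ be real, and let $k\geq0$ be an integer with $|k-ny|\leq m$. Then, with constants depending only on $m$,
\begin{equation}\label{stirling}
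\begin{aligned}
\log(k+1)&=\log n+O(1+|\log y|),\\
\log k!&=n(y\log y-y)+(k+\tfrac12)\log n+O(1+|\log y|).
\end{aligned}
\end{equation}
To see this, put $u=ny$. Then $\log(k+1)=\log(1+u)+O(1)$ and
$$\log k!=u\log u-u+(k-u+\tfrac12)\log(1+u)+O(1).$$
The latter is Stirling's formula if $u>2m$, and all its terms are bounded otherwise. Now substitute $\log(1+u)=\log n+O(1+|\log y|)$.

The second tool is the following lemma.

\begin{lemma}\label{sum}
Let $\Lambda$ be a continuous concave function on a convex body $\Omega\subset\R^m$, with $\max\Lambda>0$. Let $\Omega_+=\{\Lambda>0\}$ and $\beta>0$. Suppose that the measurable functions $\phi_n$ satisfy $\int_\Omega|\phi_n-n\Lambda+\beta\log n|\,dx=O(1)$ as $n\to\infty$. Then
$$\int_\Omega\log(1+e^{\phi_n})\,dx=n\int_{\Omega_+}\Lambda\,dx-\beta\vol(\Omega_+)\log n+O(1).$$
\end{lemma}

\begin{proof}
Let $\eta=\beta n^{-1}\log n$. The function $t^+=\max(t,0)$ is $1$-Lipschitz and differs from $\log(1+e^t)$ by at most $\log2$. So the left side is $n\int_\Omega(\Lambda-\eta)^+dx+O(1)$. Next,
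$$0\leq\int_\Omega(\Lambda-\eta)^+dx-\int_{\Omega_+}(\Lambda-\eta)\,dx\leq\eta\vol\{0<\Lambda\leq\eta\}.$$
Let $\Lambda$ attain its maximum at $x_*$, and let $n$ be so large that $\eta<\Lambda(x_*)$. By concavity, the homothety with center $x_*$ and ratio $1-\eta/\Lambda(x_*)$ maps $\Omega_+$ into $\{\Lambda>\eta\}$. Hence $\vol\{0<\Lambda\leq\eta\}=O(\eta)$. The lemma follows, since $n\eta^2=O(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{product}]
By Theorem \ref{general} with $K=N$, and Lemma \ref{Xiprod},
$$\log\Prob(\Hole(\psi_N,U))=-\sum_{|j|\leq N}\log(1+\lambda_j)+O(N^m).$$
For $x\in\Delta$ let $j(x)=(\lfloor Nx_1\rfloor,\dots,\lfloor Nx_m\rfloor)$, and put $\phi_N(x)=\log\lambda_{j(x)}$. Each index with $|j|\leq N-m$ equals $j(x)$ on a cube of volume $N^{-m}$. There are $O(N^{m-1})$ other indices, and $\log(1+\lambda_j)=O(N)$ for all $j$. Therefore
$$\sum_{|j|\leq N}\log(1+\lambda_j)=N^m\int_\Delta\log(1+e^{\phi_N})\,dx+O(N^m).$$

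Let $x$ be an interior point of $\Delta$, and let $j=j(x)$. Then $|k_l-Ny_l|\leq m$ for $0\leq l\leq s$, while $\sum_{l=0}^sk_l=N$ and $\sum_{l=0}^sy_l=1$. Put $\rho(x)=1+\sum_{l=0}^s|\log y_l|$. By \eqref{stirling},
\begin{align*}
\log\frac{N!}{k_0!\cdots k_s!}&=-N\sum_{l=0}^sy_l\log y_l-\frac s2\log N+O(\rho(x)),\\
\log(b_1\cdots b_s)&=(m-s)\log N+O(\rho(x)).
\end{align*}
Inserting these in \eqref{lambda}, we find
$$\phi_N(x)=N\Lambda(x)-\Big(m-\frac s2\Big)\log N+O(\rho(x)).$$
The function $\rho$ is integrable on $\Delta$. The function $\Lambda$ is continuous and concave, and $\Lambda(t,0,\dots,0)=t\log(1/t)+O(t)$ is positive for small $t>0$. Lemma \ref{sum} with $\beta=m-s/2$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ball}]
The homogeneous part of $\psi_N$ of degree $k$ has variance $\binom Nk|z|^{2k}$. On $B_r$ this is at most $(eNr^2/k)^k$, and it vanishes for $k>N$. So \eqref{hyp} holds with
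$$K=\min\big(N,\lceil300Nr^2\rceil\big)\leq600\Big(1+\frac{Nr^2}{1+r^2}\Big).$$
Theorem \ref{general} and Lemma \ref{Xiball}, with $v_k^2=\binom Nk$, give \eqref{ballsum}.

For \eqref{ballexp}, take $s=1$ and $r_i=r$ in Theorem \ref{product}. With $t=x_1+\cdots+x_m$ we have $\Lambda(x)=h_r(t)$, and $\Delta_+$ agrees with $\{x\in\Delta:t<a\}$ up to a null set. The image of Lebesgue measure on $\Delta$ under $x\mapsto t$ is $t^{m-1}dt/(m-1)!$, and the formula follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{flat}]
Let $n=R^2$. On $B_R$ the variance of $F_k$ is at most $n^k/k!\leq(en/k)^k$, so \eqref{hyp} holds with $K=\lceil300n\rceil$. By Theorem \ref{general}, Lemma \ref{Xiball} and this bound on the variances,
$$\log\Prob(\Hole(F,B_R))=-\sum_{|j|\leq300n}\log(1+\lambda_j)+O(n^m),\qquad\lambda_j=\frac{n^{|j|}}{|j|!\,d_{|j|}}.$$
Since $\lambda_j\leq e^n$, we may argue as in the proof of Theorem \ref{product} and replace the sum by $n^m\int_\Omega\log(1+e^{\phi_n})\,dx$. Here $\Omega=300\Delta$ and $\phi_n(x)=\log\lambda_{\lfloor nx\rfloor}$. With $t=x_1+\cdots+x_m$, \eqref{stirling} gives
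$$\phi_n(x)=n(t-t\log t)-\Big(m-\frac12\Big)\log n+O(1+|\log t|).$$
Apply Lemma \ref{sum} with $\Lambda=t-t\log t$. The set $\Omega_+=\{0<t<e\}$ has volume $e^m/m!$, and
$$\int_{\Omega_+}\Lambda\,dx=\frac1{(m-1)!}\int_0^et^m(1-\log t)\,dt=\frac{e^{m+1}}{(m-1)!\,(m+1)^2}.\qedhere$$
\end{proof}

\begin{proof}[Proof of Corollary \ref{center}]
Take $K=N$, so that $\tau=0$, and let $\mu$ be the uniform measure on $\partial B_r$. Write $\mathcal H=\Hole(\psi_N,B_r)$. The eigenvalues of the matrices $T_k(\mu)$ are the numbers $\lambda_j$ of \eqref{lambda} with $j\neq0$, and by Lemma \ref{Xiball},
$$\Xi:=\Xi(\psi_N,B_r)=\sum_{j\neq0}\log(1+\lambda_j).$$
Lemma \ref{upper} with $y=1$ gives
$$\Prob\big(\mathcal H\cap\{|\psi_N(0)|^2>bN^m\}\big)\leq2\exp\big(-\Xi+C_mN^m-bN^m/2\big).$$

By Theorem \ref{ball}, $\Xi$ has order $N^{m+1}$. Each of its terms is $O(N)$, and those with $\lambda_j<1$ contribute $O(N^m)$ in all. So for large $N$ at least $cN^m$ of the $\lambda_j$ are at least $1$, with $c>0$ depending on $m$ and $r$. For $b\geq2$ the ratio $(1+b\lambda_j)/(1+\lambda_j)$ is at least $b/2$ for these indices, and at least $1$ for the others. Lemma \ref{upper} with $y=b$ therefore gives
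$$\Prob\big(\mathcal H\cap\{|\psi_N(0)|^2<N^m/b\}\big)\leq\exp\big(-\Xi+C_mN^m-cN^m\log(b/2)\big).$$
Divide both estimates by $\Prob(\mathcal H)\geq\exp(-\Xi-C_mN^m)$, and choose $b$ large.
\end{proof}

\end{document}
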